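# A One-Pass Method for the Exact Solution of Symmetric Linear Systems with $n^2/5+O(n)$ Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Purcell's vector method solves $n$ linear equations, read one at a time, in $n^2/4+O(n)$ storage locations. It is shown that symmetric systems need less. A modification method is presented that solves every nonsingular symmetric system, over any field and in exact arithmetic, in one pass over the full rows. It uses $O(n^3)$ operations and at most $0.1994n^2+O(n)$ locations. If a certain corner block of the matrix is nonsingular, the constant can be reduced to $0.1886$.

Lower bounds are proved for deterministic real programs made up of arithmetic operations and comparisons. One pass over the rows of a symmetric system requires $0.1673n^2-O(n)$ locations, which is more than the $n^2/6$ given by a dimension count. If only one triangle is read, once and in an order chosen by the program, the least storage is $3n^2/8+O(n)$. Rounding errors are not treated.

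**1. Introduction.** The subject of this paper is the storage needed to solve a nonsingular system of $n$ equations
$$Ax=b \tag{1.1}$$
when the equations are presented one at a time and cannot be recalled. After $k$ equations, the vector method of Purcell [16] holds $k$ unknowns as functions of the other $n-k$. It therefore needs $n^2/4+O(n)$ locations. Goldfarb [10, Sections 10–12] derived this method from Broyden's rank-one formula and pointed to its storage and its row-by-row input as advantages. The same storage is attained by Wassyng's method [18], the Gauss–Huard algorithm [6], and the implicit LU algorithm [1]. Much less suffices if the matrix can be read many times; see [13]. For a single pass, lower bounds of order $n^2$ are known in bit models [4], [5].

Goldfarb gives a special modification method for inverting symmetric matrices, but none for solving symmetric systems. We ask whether symmetry permits a one-pass method with less storage than Purcell's. We know of no earlier treatment of this question, and of no constant below $1/4$.

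The usual way to exploit symmetry is to read only one triangle. This turns out to make matters worse. A saving is possible, however, if both copies of the off-diagonal elements are read. The coefficients of $n^2$ are as follows. The necessary amounts refer to the real programs described in Section 5.

| Data, each element read once | Necessary | Sufficient |
|---|---|---|
| General matrix, order chosen by the method | $1/4$ | $1/4$ (Purcell) |
| One triangle of a symmetric matrix, order chosen by the method | $3/8$ | $3/8$ |
| Full rows of a symmetric matrix | $0.1673$ | $0.1994$ |
| The same, with a nonsingular corner block | $0.1673$ | $0.1886$ |

The reason for the saving is that the upper triangle is enough to carry out the elimination. The part of a row to the left of the diagonal then provides a second equation for the earlier unknowns. One may therefore discard the expressions for many unknowns and recover them from the last rows.

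The method is developed in Section 2, and its storage is counted in Section 3. Section 4 removes a temporary assumption on the leading minors. Lower bounds are found in Sections 5 and 6. Related methods are discussed in Section 7, and a small example is worked in Section 8. The best constant for full rows is not determined here. It is shown to lie strictly between $1/6$ and $1/5$.

**2. A Modification Method for Symmetric Systems.** Let $A$ be symmetric, with elements in any field. A prime denotes transposition. Let $A_k$ be the leading $k\times k$ submatrix of $A$, and $C_k$ the $k\times(n-k)$ submatrix to its right. The columns of $C_k$ keep their indices $k+1,\dots,n$. The first $k$ components of $x$ and $b$ are denoted by $x^{(k)}$ and $b^{(k)}$, and the rest of $x$ by $y$. In this section every $A_k$ is assumed nonsingular.

Call a column of $C_k$ *basic* if it is not a linear combination of the columns to its right. Let $F$ consist of the $\rho=\operatorname{rank}C_k$ basic columns. Then
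$$C_k=FW, \tag{2.1}$$
where $W$ is in echelon form: its basic columns form an identity matrix, and each row vanishes to the right of its basic column. With $z=Wy$, the first $k$ equations become
$$A_kx^{(k)}+Fz=b^{(k)}. \tag{2.2}$$
Their solutions satisfy
$$F'x^{(k)}=g-Gz,\qquad G=F'A_k^{-1}F,\qquad g=F'A_k^{-1}b^{(k)}. \tag{2.3}$$

The algorithm stores $W$, $G$ and $g$, but not $F$. It also stores a partition of $\{1,\dots,k\}$ into sets $U$ and $V$, and the coefficients of a relation
$$x_V=d-Hz+Rx_U. \tag{2.4}$$
The unknowns $x_U$ will be called *suspended*. No expression for them is kept.

Write row $k+1$ of $A$ as $(a',\alpha,u')$, where $\alpha$ is the diagonal element, and put $\beta=b_{k+1}$. Let $W=[c,\bar W]$, where $c$ is one column. By symmetry, $a$ is the first column of $C_k$. Hence $a=Fc$, and (2.3) gives
$$a'x^{(k)}=c'(g-Gz). \tag{2.5}$$
This is the second equation mentioned in the introduction. Its right side is in storage, and the coefficients of its left side arrive with the new row.

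The algorithm is as follows.

(0) Choose an integer $p$, $0\le p\le n/2$, and put $q=n-p$. Start with all arrays empty.

Then, for $k=0,1,\dots,n-1$, read equation $k+1$ and perform steps (i)–(iv).

(i) If $k\ge q$ and column $k+1$ is basic, substitute (2.4) into (2.5). Solve the result for a suspended unknown whose coefficient is not zero. Move its index from $U$ to $V$, adjoin its expression to (2.4), and eliminate it from the other rows of (2.4).

(ii) Compute
$$\pi=\alpha-c'Gc,\qquad \theta=\frac{\beta-c'g}{\pi},\qquad v=\binom{-Gc}{1},\qquad f=\binom{-Hc}{1},$$
and
$$\begin{aligned}
\hat G&=\operatorname{diag}(G,0)+vv'/\pi, &\qquad \hat g&=\binom g0+\theta v,\\
\hat H&=\operatorname{diag}(H,0)+fv'/\pi, &\qquad \hat d&=\binom d0+\theta f.
\end{aligned} \tag{2.6}$$
Adjoin $k+1$ to $V$ and a zero row to $R$.

(iii) Reduce $\hat W=\binom{\bar W}{u'}$ to echelon form, and take the result as the new $W$. To do this, drop the zero row of $\bar W$ if there is one, and use the other rows to annihilate the elements of $u'$ in their basic columns. If the remainder is zero, drop it. Otherwise its last nonzero element marks a new basic column; divide by this element and clear its column in the other rows. With $E$ the matrix of basic columns of $\hat W$, set
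$$G=E'\hat GE,\qquad g=E'\hat g,\qquad H=\hat HE,\qquad d=\hat d. \tag{2.7}$$

(iv) If step (iii) produced a new basic column with index greater than $q$, move $k+1$ from $V$ to $U$. Delete its row from (2.4) and adjoin a zero column to $R$.

THEOREM 2.1. *If $A$ is symmetric and every $A_k$ is nonsingular, the algorithm is well defined and ends with $d=A^{-1}b$.*

*Proof.* Let $D_k$ consist of the columns of $C_k$ with index greater than $q$, and put $r=\operatorname{rank}D_k$. Thus $r$ is the number of basic columns with index greater than $q$. We show by induction that, after $k$ equations,

(a) $W$, $G$, $g$ are as in (2.1) and (2.3), and (2.4) holds for every solution of the first $k$ equations;

(b) $|U|=r$, and $D_k'$ is one-to-one on the $r$-dimensional space $N=\{t:t_V=Rt_U\}$;

(c) $R$ has at most $\max(k-q,0)$ nonzero rows.

For $k=0$ there is nothing to prove. Assume the statements for $k$.

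We begin with (b). Let $\bar D$ be $D_k$ without column $k+1$, so that $\bar D=D_k$ if $k<q$. If step (i) is skipped, $\bar D$ and $D_k$ have the same column space. Hence $\bar D'$ is one-to-one on $N$.

If step (i) is performed, then $D_k=[a,\bar D]$ and $\operatorname{rank}\bar D=r-1$. Some nonzero $t\in N$ therefore satisfies $\bar D't=0$, and (b) implies
$$0\ne a't=(a_U'+a_V'R)\,t_U.$$
The row vector in parentheses contains the coefficients of the suspended unknowns in step (i). The step is therefore possible. It replaces $N$ by $\{t\in N:a't=0\}$, a space of dimension $r-1$ on which $\bar D'$ is one-to-one.

In either case, $\bar D'$ now maps $N$ one-to-one onto the range of $\bar D'$. The matrix $D_{k+1}$ is $\bar D$ with one more row. If this row does not increase the rank, step (iv) is skipped and the vectors of $N$ receive a zero last component. If it does increase the rank, step (iv) is performed and the last component is arbitrary. In the latter case the last column of $D_{k+1}'$ lies outside the range of $\bar D'$. Thus (b) holds for $k+1$ in both cases.

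A zero row of $R$ remains zero throughout. Only step (i) can create a nonzero row, and it creates at most one. This proves (c).

Step (i) preserves (a), by (2.5). Next, $\pi=\alpha-a'A_k^{-1}a=\det A_{k+1}/\det A_k\ne0$. Put $\hat F=\operatorname{diag}(F,1)$. Then $C_{k+1}=\hat F\hat W$, and the bordering formula for $A_{k+1}^{-1}$ gives
$$\hat G=\hat F'A_{k+1}^{-1}\hat F,\qquad \hat g=\hat F'A_{k+1}^{-1}b^{(k+1)}.$$
Let $\bar y=(x_{k+2},\dots,x_n)'$ and $\hat z=\hat W\bar y$. Since $z=cx_{k+1}+\bar W\bar y$, equation $k+1$ and (2.5) yield
$$x_{k+1}=\theta-v'\hat z/\pi.$$
Substituting this in (2.4), and adjoining it as a last row, gives (2.4) with $\hat d,\hat H,\hat z$ in place of $d,H,z$.

The columns of $\hat F$ are independent, so $\hat W$ and $C_{k+1}$ have the same basic columns. The new $F$ is therefore $\hat FE$, and $\hat z$ is $E$ times the new $z$. Hence (2.7) gives (a) for $k+1$. Step (iv) only discards a relation.

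For $k=n$ we have $\rho=r=0$, and (2.4) reads $x=d$. ∎

**3. Computational Aspects.** We count one location for each field element or index. Only one triangle of $G$ and the nonzero rows of $R$ are stored. The basic columns of $W$ are omitted. A nonbasic column of $W$ with index greater than $q$ can be nonzero only in the $r$ rows whose basic columns have index greater than $q$. Thus $W$ is kept as two rectangular arrays.

Each iteration inserts or deletes a bounded number of rows and columns in these arrays, and modifies them by matrices of bounded rank. For (2.7) this is true because $E$ differs by a matrix of rank at most two from one whose columns are distinct unit vectors. The vectors that define a modification are obtained from a bounded number of matrix-vector products, after which the array is overwritten.

The arrays are kept consecutively. Gaps are closed by a sweep from left to right, and room is made by a sweep from right to left. An iteration therefore takes $O(n^2)$ operations and $O(n)$ locations beyond those occupied at its start.

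THEOREM 3.1. *Under the hypothesis of Theorem 2.1, the algorithm takes $O(n^3)$ operations. Apart from $O(n)$, the number of locations is at most*

(a) *$\frac{288}{1445}n^2<0.1994n^2$, if $p=\lfloor 7n/17\rfloor$;*

(b) *$\left(\frac{17}8-\frac{\sqrt{15}}2\right)n^2<0.1886n^2$, if $p=\lfloor(\sqrt{15}-\frac72)n\rfloor$ and the $p\times p$ block in the upper right corner of $A$ is nonsingular;*

(c) *$\frac38n^2$, if $p=0$. In this case no element below the diagonal is used.*

*Proof.* Terms of order $n$ are omitted. For $k\le q$, the arrays $W$, $G$ and $H$ occupy
$$\rho(q-k-\rho+r)+r(p-r)+\tfrac12\rho^2+(k-r)\rho=\rho q-\tfrac12\rho^2+r(p-r) \tag{3.1}$$
locations, and $R=0$. Now $\rho\le k$ and $\rho\le q-k+r$, so $\rho\le(q+r)/2\le q$. The right side of (3.1) increases with $\rho$ in this range. It is therefore at most
$$\tfrac38q^2+\left(\tfrac14q+p\right)r-\tfrac98r^2\le\tfrac38q^2+\tfrac1{72}(q+4p)^2. \tag{3.2}$$

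For $k\ge q$ we have $r=\rho\le n-k$, and hence $k-q\le p-\rho$. The arrays $W$, $G$, $H$ and $R$ occupy at most
$$\rho(n-k-\rho)+\tfrac12\rho^2+(k-\rho)\rho+(k-q)\rho\le\rho(n+p)-\tfrac52\rho^2\le\tfrac1{10}(n+p)^2. \tag{3.3}$$

For $p=7n/17$, the bounds (3.2) and (3.3) are $\frac{518}{2601}n^2$ and $\frac{288}{1445}n^2$. The second is the larger, which proves (a).

Under the hypothesis of (b), $\rho=r=k$ for $k\le p$, and (3.1) equals $kn-\frac32k^2\le n^2/6$. For $p\le k\le q$ we have $r=p$ and $\rho\le n/2$, so (3.1) is at most $\frac12nq-\frac18n^2$. For the stated $p$, this bound and (3.3) both have the value given in (b).

If $p=0$, then (3.1) is $\rho n-\frac12\rho^2\le\frac38n^2$. The vector $a$ is used only in step (i), which is never performed. ∎

The algorithm makes exact decisions about rank. It also recovers unknowns through an off-diagonal block, which may be ill-conditioned when $A$ is not. We make no claim for its accuracy in floating-point arithmetic. These difficulties do not arise over a finite field.

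**4. Vanishing Leading Minors.** Interchanging equations is not possible in one pass. A singular $A_k$ can instead be avoided by a change of parameters. We store a diagonal matrix $\Delta$ of order $n-k$, initially zero, such that
$$M=A_k-C_k\Delta C_k'$$
is nonsingular, and we redefine
$$z=W\bigl(y+\Delta C_k'x^{(k)}\bigr).$$
The first $k$ equations are then $Mx^{(k)}+Fz=b^{(k)}$. Thus (2.2) and (2.3) hold with $M$ in place of $A_k$. Steps (i), (iii) and (iv), and the arguments for them, are unchanged. Only step (ii) must be replaced.

Let $\hat\Delta$ denote the next diagonal matrix, and put
$$\hat M=A_{k+1}-C_{k+1}\hat\Delta C_{k+1}',\qquad M_0=\operatorname{diag}(M,1),\qquad G_0=\operatorname{diag}(G,1)=\hat F'M_0^{-1}\hat F.$$
Write $\Delta=\operatorname{diag}(\delta,\bar\Delta)$. For the trial value $\hat\Delta=\bar\Delta$, multiplication shows that
$$\hat M=M_0+\hat F\Gamma\hat F',\qquad
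\Gamma=\begin{pmatrix}\delta cc'&e\\ e'&\alpha-1-u'\bar\Delta u\end{pmatrix},\qquad e=c-\bar W\bar\Delta u. \tag{4.1}$$
Adding $1$ to the diagonal element of $\hat\Delta$ with index $j$ subtracts $\hat W_j\hat W_j'$ from $\Gamma$, where $\hat W_j$ is column $j$ of $\hat W$. The new step is the following.

(ii\*) Start from (4.1). While $K=I+\Gamma G_0$ is singular, find $t\ne0$ with $Kt=0$, choose $j$ with $\hat W_j'G_0t\ne0$, add $1$ to $\hat\Delta_{jj}$, and update $\Gamma$. Then, with $g_0=\binom g\beta$, compute
$$\hat G=G_0K^{-1},\quad \hat g=g_0-\hat G\Gamma g_0,\quad \hat H=\operatorname{diag}(H,1)K^{-1},\quad \hat d=\binom d\beta-\hat H\Gamma g_0. \tag{4.2}$$
Set $\Delta=\hat\Delta$, and adjoin $k+1$ to $V$ and a zero row to $R$.

THEOREM 4.1. *With step* (ii\*) *in place of step* (ii), *the conclusions of Theorems 2.1 and 3.1 hold for every nonsingular symmetric $A$, with no assumption on its leading minors. Part* (b) *of Theorem 3.1 retains its hypothesis on the corner block.*

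*Proof.* From (4.1),
$$\hat MM_0^{-1}\hat F=\hat FK,\qquad \det\hat M=\det M_0\,\det K. \tag{4.3}$$
Suppose that $Kt=0$ and $t\ne0$. Then $v=M_0^{-1}\hat Ft$ is a nonzero null vector of $\hat M$, and $C_{k+1}'v=\hat W'G_0t$. If the latter vector vanished, $A_{k+1}v$ would vanish too, and $\binom v0$ would be a null vector of $A$. The required index $j$ therefore exists.

Column $j$ of $C_{k+1}$ is not orthogonal to $v$, so it lies outside the range of the symmetric matrix $\hat M$. The change in $\hat\Delta$ consequently raises the rank of $\hat M$ by one. Initially $\Gamma$ has rank at most three, so $\hat M$ has nullity at most three. At most three changes are made.

It follows that $\Gamma$ can be held as $PQ'$, where $P$ and $Q$ have at most six columns. The null vectors of $K$ are $P$ times those of $I+Q'G_0P$. If there are none, the Sherman–Morrison–Woodbury formula gives
$$K^{-1}=I-P(I+Q'G_0P)^{-1}Q'G_0.$$
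Thus (4.2) is a modification of bounded rank, and the counts of Section 3 apply.

By (4.3), $\hat M^{-1}\hat F=M_0^{-1}\hat FK^{-1}$. Hence
$$\hat F'\hat M^{-1}\hat F=\hat G,\qquad \hat F'\hat M^{-1}b^{(k+1)}=(I+G_0\Gamma)^{-1}g_0=\hat g.$$

It remains to check (2.4). For a solution of the first $k+1$ equations, put
$$z_0=\binom{z}{\beta-x_{k+1}},\qquad \hat z=\hat W\bigl(\bar y+\hat\Delta C_{k+1}'x^{(k+1)}\bigr).$$
Then
$$M_0x^{(k+1)}+\hat Fz_0=b^{(k+1)}=\hat Mx^{(k+1)}+\hat F\hat z.$$
The first equality gives $\hat F'x^{(k+1)}=g_0-G_0z_0$. The second, with (4.1), then gives $Kz_0=\hat z+\Gamma g_0$. The old relation (2.4), together with a trivial last row, is
$$\binom{x_V}{x_{k+1}}=\binom d\beta-\operatorname{diag}(H,1)\,z_0+\binom R0x_U.$$
Substitution for $z_0$ yields $\hat d$ and $\hat H$ as in (4.2). ∎

**5. Lower Bounds on Storage.** In this section and the next, a *method* is a deterministic program operating on $S$ real locations by the four arithmetic operations and comparisons. It reads each datum at most once, halts, and leaves $x$ in storage. We require correctness only on some nonempty open set of systems of the class in question. The bounds for symmetric matrices therefore apply also to methods restricted to positive definite matrices, or to those of Theorem 3.1(b). A method reads *by rows* if it reads the complete equations in their natural order.

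There are countably many possible sequences of executed instructions. The data that produce any one of them form a semialgebraic set, so one such set has an interior point. We confine the data to an open box in that set. On the box the order of reading is fixed. The contents of storage at any time are a smooth function of the contents at any earlier time and of the data read in between. After shrinking the box, we may assume that all submatrices of $A$ have full rank and that no component of $x$ vanishes. We write
$$T_k=A_k^{-1}C_k.$$

The first theorem shows that both the symmetry and the second copy of the elements are needed for the saving.

THEOREM 5.1. *Whatever the order of reading,*

(a) *a method for general matrices has $S\ge\lfloor n^2/4\rfloor$;*

(b) *a method for symmetric matrices that reads only one of each pair $a_{ij},a_{ji}$ has $S\ge\frac38n^2-O(n)$.*

*Proof.* Fix $b$ and a moment of the computation. Let $\mathcal X$ be the set of solutions obtained by varying the unread elements of $A$ in the box. Suppose that a variation $\delta A$ of elements already read leaves the storage unchanged to first order. It then leaves the solution unchanged to first order, whatever the unread elements may be. Hence
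$$\delta A\,x=0\qquad\text{for all }x\in\operatorname{span}\mathcal X. \tag{5.1}$$
In any space of variations, those that leave the storage unchanged have codimension at most $S$. Call a row *complete* when the values of all its elements have been read.

(a) Take a moment when exactly $k=\lfloor n/2\rfloor$ rows are complete. Every other row $i$ has an unread element $a_{ij}$, and $\partial x/\partial a_{ij}=-x_jA^{-1}e_i$. Thus $\operatorname{span}\mathcal X$ has dimension at least $n-k$. Equation (5.1) imposes at least $k(n-k)$ independent conditions on variations of the complete rows.

(b) Take the last moment when the number $k$ of complete rows is at most $n/2$. One element completes at most two rows, so $k\ge n/2-2$. Renumber rows and columns so that the complete rows come first. We claim that, for suitable data in the box, the last $n-k$ components $y$ of the vectors in $\mathcal X$ do not lie in an affine hyperplane.

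The claim asserts that a certain determinant is not zero. This determinant is a rational function of the fixed data and of $n-k+1$ sets of values for the unread elements. It is therefore enough to find one example, inside the box or not.

The unread positions are the edges and loops of a graph that covers the last $n-k$ indices. A minimal covering subgraph is a disjoint union of loops and stars. Let $A$ be the identity plus a symmetric matrix supported on this subgraph. Let $b$ be $1$ at the loops and at the centers of the stars, and $0$ elsewhere. A loop with value $\zeta$, and a star with values $\zeta_1,\dots,\zeta_s$, contribute to $y$ the components
$$\frac1{1+\zeta}\qquad\text{and}\qquad\frac{(1,-\zeta_1,\dots,-\zeta_s)}{1-\sum\zeta_i^2}.$$
These functions and the constant $1$ are linearly independent, which proves the claim.

Differences of vectors in $\mathcal X$ consequently span the column space of $\binom{-T_k}{I}$. For a symmetric variation of $A_k$ and $C_k$ alone, (5.1) gives
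$$\delta C_k=\delta A_kT_k,\qquad \delta C_k'T_k=0.$$
Thus $T_k'\,\delta A_kT_k=0$. Since $T_k$ has rank $k$, the variation is zero. Therefore $S\ge\frac12k(k+1)+k(n-k)=\frac38n^2-O(n)$. ∎

By Theorems 3.1(c) and 4.1, the bound in (b) is attained to within $O(n)$.

We turn to symmetric systems read by rows. Let $s_k$ denote the contents of storage after $k$ equations have been read.

LEMMA 5.1. *On the box, $T_k=\Psi_k(s_k,C_k)$, where $\Psi_k$ is smooth near the values taken by its arguments.*

*Proof.* Fix the trailing $(n-k)\times(n-k)$ block of $A$, and fix $n-k+1$ affinely independent values of $(b_{k+1},\dots,b_n)$, all within the box. Together with $C_k'$, these supply $n-k+1$ versions of the remaining equations. Continuing the program from $s_k$ gives as many solutions, each a smooth function of $(s_k,C_k)$. Their differences from the first form a basis $\binom{X_1}{X_2}$ of the null space of $[A_k,C_k]$. Hence $T_k=-X_1X_2^{-1}$. ∎

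Let $m=n-k\le k$. The symmetric $k\times k$ matrices that annihilate a given $k\times m$ matrix of rank $m$ form a subspace of codimension
$$L(m)=m(n-m)-\tfrac12m(m-1)=mn-\tfrac32m^2+\tfrac12m. \tag{5.2}$$
By Lemma 5.1, a variation $\eta$ of $A_k$ that leaves $s_k$ unchanged to first order satisfies $\eta T_k=0$. Hence $S\ge L(m)$. The choice $m=\lfloor(n+1)/3\rfloor$ gives
$$S\ge\lfloor n(n+1)/6\rfloor. \tag{5.3}$$

This bound has a counterpart over a field with $\nu$ elements. Let $G$ be any symmetric $m\times m$ matrix and $Y$ any $(n-2m)\times m$ matrix. The nonsingular system
$$\begin{pmatrix}G+Y'Y&Y'&I\\ Y&I&0\\ I&0&0\end{pmatrix}x=\begin{pmatrix}0\\0\\f\end{pmatrix}$$
has the solution with blocks $f$, $-Yf$, $-Gf$. Its last $m$ equations do not depend on $G$ or $Y$, and the others do not depend on $f$. Any deterministic procedure that solves all nonsingular symmetric systems in one pass by rows thus needs at least $\nu^{\lfloor n(n+1)/6\rfloor}$ states.

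**6. A Sharper Lower Bound.** The bound (5.3) considers a single moment of the computation. One might expect it to be attainable. The next theorem shows that it is not: the storage cannot be close to $L(m)$ at two suitably chosen moments.

THEOREM 6.1. *A method for real symmetric systems that reads by rows has*
$$S\ge\frac{25921}{154876}\,n^2-O(n).$$
*The coefficient exceeds $0.1673$.*

Let $1\le\ell\le n/12$, $m=5\ell$, $k=n-m$ and $h=k-\ell$. Keep $b^{(k)}$ fixed, and partition the first $k$ rows as
$$[A_k\mid C_k]=\left(\begin{array}{cc|c}A_{11}&A_{12}&A_{13}\\ A_{21}&A_{22}&A_{23}\end{array}\right),$$
with block columns of widths $h,\ell,m$. Put $T=T_k$, and let $T^{(1)}$ consist of its first $h$ rows. Define the nonnegative integers
$$\sigma_1=S-L(6\ell),\qquad \sigma_2=S-L(5\ell).$$

Let $\Theta$ be the space of variations $\xi=(\delta A_{11},\delta A_{13})$, with $\delta A_{11}$ symmetric, that leave $s_h$ unchanged to first order. It depends only on the first $h$ rows, and its dimension is at least $\frac12h(h+1)+hm-S$. By Lemma 5.1, its members with $\delta A_{13}=0$ form a space of dimension at most $\frac12h(h+1)-L(6\ell)$. Therefore
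$$\operatorname{codim}\{\delta A_{13}:\xi\in\Theta\}\le\sigma_1. \tag{6.1}$$
The derivative of $T$ in the direction $\xi$ is
$$\dot T(\xi)=A_k^{-1}\binom{\delta A_{13}-\delta A_{11}T^{(1)}}{0}. \tag{6.2}$$

LEMMA 6.1. *The box can be shrunk so that the following holds. Fix the first $h$ rows in the box. Let $A_{22}=A_{22}'$ and $A_{23}$ be any complex matrices for which $A_k$ is nonsingular. Then there are a space $\mathcal K$ of complex symmetric $k\times k$ matrices, of codimension at most $S$, and a space $\mathcal I$ of complex $\ell\times m$ matrices, of dimension at most $\sigma_1$, such that*
$$\eta T=0,\qquad \eta_2\dot T(\xi)\in\mathcal I\qquad(\eta\in\mathcal K,\ \xi\in\Theta). \tag{6.3}$$
*Here $\eta_2$ denotes the last $\ell$ rows of $\eta$.*

*Proof.* First let all the data lie in the box. Let $J$ be the partial derivative of $\Psi_k$ with respect to the block $A_{13}$ of its second argument, evaluated at $(s_k,C_k)$. Consider the linear map
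$$\mathcal P:\ \delta A_{13}\mapsto[A_{21},A_{22}]\,J(\delta A_{13}).$$
To first order, a variation $\xi\in\Theta$ changes neither $s_h$ nor rows $h+1,\dots,k$. It therefore does not change $s_k$, and $\dot T(\xi)=J(\delta A_{13})$. By (6.2), $\mathcal P(\delta A_{13})=0$. It follows from (6.1) that $\operatorname{rank}\mathcal P\le\sigma_1$ throughout the box. Shrink the box so that this rank is constant.

Let $\mathcal I$ be the range of $\mathcal P$. Let $\mathcal K$ be the space of variations $\eta$ of $A_k$, with $C_k$ fixed, that leave $s_k$ unchanged to first order. Both $T$ and $J$ are functions of $(s_k,C_k)$, so their derivatives in the direction $\eta$ vanish. Hence $\eta T=0$, and the derivative of $\mathcal P$ in this direction is $\dot{\mathcal P}=\eta_2J$.

Since $\mathcal P$ has constant rank, any null vector $w$ extends to a smooth family of null vectors. Differentiating $\mathcal Pw=0$ gives $\dot{\mathcal P}w=-\mathcal P\dot w\in\mathcal I$. With $w=\delta A_{13}$, this is (6.3).

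Now complexify the two spaces. By shrinking $\mathcal K$ and enlarging $\mathcal I$, we may take their dimensions to be $\max(\frac12k(k+1)-S,0)$ and $\min(\sigma_1,\ell m)$. With the first $h$ rows fixed, $\Theta$ is fixed. Thus (6.3) defines a Zariski-closed subset of the product of two Grassmannians with the irreducible variety
$$\{(A_{22},A_{23}):\det A_k\ne0\}.$$
Grassmannians are projective, so the projection of this subset to the last factor is closed. The projection contains a real open set, and hence is the whole variety. ∎

*Proof of Theorem 6.1.* We apply the lemma with $A_{22}=0$. Choose the first $h$ rows in the box so that $A_k$ is then nonsingular, and so that the first $h$ rows $Z$ of $A_k^{-1}\binom{A_{13}}0$ have rank $m$. Almost every choice will do, since both conditions hold when $A_{11}=I$ and $[A_{12},A_{13}]$ consists of distinct unit vectors. Notice that $A_{21}Z=0$.

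Split $Z$ into blocks $Z_1,\dots,Z_5$ of $\ell$ columns each. Fix $i$ and a small real $t\ne0$, and put
$$A_{23}=tZ_i'A_{13},\qquad Y=A_k\binom{Z_i}{-I/t}.$$
Then $T^{(1)}=Z+O(t)$, and the last $\ell$ rows of $Y$ vanish. Moreover,
$$Y'T=Z_i'A_{13}-A_{23}/t=0,\qquad Y'\dot T(\xi)=Z_i'\bigl(\delta A_{13}-\delta A_{11}T^{(1)}\bigr). \tag{6.4}$$

Since $T^{(1)}$ has rank $m$, there is a $k\times\ell$ matrix $Y_0$ whose last $\ell$ rows form the identity and for which $Y_0'T=0$. For any complex $\ell\times\ell$ matrix $X$, the symmetric matrix
$$\eta(X)=Y_0XY'+YX'Y_0'$$
annihilates $T$, and $\eta(X)_2=XY'$. By (5.2), $\mathcal K$ has codimension at most $\sigma_2$ among the symmetric matrices that annihilate $T$. The matrices $X$ with $\eta(X)\in\mathcal K$ therefore form a space of dimension at least $\ell^2-\sigma_2$.

A theorem of Flanders [9] states that a linear space of complex $\ell\times\ell$ matrices, all of rank at most $j$, has dimension at most $j\ell$. Our space thus contains an $X$ of rank at least $\ell-\sigma_2/\ell$. Left multiplication by this $X$, acting on $\ell\times m$ matrices, has a null space of dimension at most $m\sigma_2/\ell=5\sigma_2$. By (6.3), $XY'\dot T(\xi)\in\mathcal I$ for all $\xi\in\Theta$. Hence the map $\xi\mapsto Y'\dot T(\xi)$ on $\Theta$ has rank at most $\sigma_1+5\sigma_2$.

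Let $t\to0$ in (6.4). Rank cannot increase in the limit. On combining the five values of $i$, we find that the map
$$\xi\mapsto Z'\delta A_{13}-Z'\delta A_{11}Z\qquad(\xi\in\Theta)$$
has rank at most $5\sigma_1+25\sigma_2$.

The second term of this map is symmetric. The skew-symmetric part of the first term takes every skew-symmetric value when $\delta A_{13}$ is unrestricted, because $Z$ has rank $m$. By (6.1), the map has rank at least $\frac12m(m-1)-\sigma_1$. Therefore
$$6\sigma_1+25\sigma_2\ge\tfrac12m(m-1).$$
Inserting the definitions of $\sigma_1$ and $\sigma_2$, we obtain
$$31S\ge6L(6\ell)+25L(5\ell)+\tfrac52\ell(5\ell-1)\ge161\ell n-1249\ell^2.$$
The theorem follows on taking $\ell=\lfloor161n/2498\rfloor$. ∎

**7. Relationship to Other Methods.** Purcell's method and algorithm (10.2) of [10] hold $T_k$ and $A_k^{-1}b^{(k)}$, and so determine the solution set of the first $k$ equations. Symmetry places no restriction on $T_k$. Any method whose storage determines that set at every stage therefore needs $\lfloor n^2/4\rfloor$ locations, even for symmetric matrices. The method of Section 2 gives up this property.

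When $\Delta=0$, the matrix $W'GW=C_k'A_k^{-1}C_k$ is the update matrix of frontal elimination [11], kept in factored form. Factorizations such as (2.1) are standard in the theory of time-varying systems [7]. Discarding the information needed for back substitution is the idea of the minimal storage elimination of Eisenstat, Schultz and Sherman [8]. There the discarded information is recomputed from further readings of the matrix. Here the unknowns are recovered within the same pass, by steps (i) and (iv). The device of Section 4 is related to Stewart's modification of pivots [17] and to the changes of graph basis for Lagrangian subspaces used by Mehrmann and Poloni [15].

The use of ranks of derivatives to bound the number of real quantities transmitted is due to Abelson [2]; see also Luo and Tsitsiklis [14]. Theorem 5.1(a) and (5.3) are simple arguments of that kind. In Section 6, each off-diagonal block is seen by two of three groups of rows. This is the arrangement of the multiparty protocols of Chandra, Furst and Lipton [3], which has been connected with graphs presented by adjacency lists in [12].

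**8. Numerical Example.** Let $p=q=2$ and
$$A=\begin{pmatrix}1&0&1&2\\0&1&1&1\\1&1&3&4\\2&1&4&7\end{pmatrix},\qquad b=\begin{pmatrix}12\\9\\28\\44\end{pmatrix}.$$
After two equations, $x_1$ and $x_2$ are both suspended, $W=I$, and the only numbers retained are
$$G=\begin{pmatrix}2&3\\3&5\end{pmatrix},\qquad g=\binom{21}{33}.$$
These do not determine the solution set of the first two equations. The same numbers would result after any orthogonal change of the variables $x_1,x_2$.

When the third equation arrives, (2.5) reads $x_1+x_2=21-2x_3-3x_4$, and step (i) solves for $x_1$. Steps (ii) and (iii) then give
$$x_3=7-x_4,\qquad x_1=7-x_4-x_2,\qquad G=6,\qquad g=40.$$
For the fourth equation, (2.5) reads $2x_1+x_2+4x_3=40-6x_4$, and step (i) gives $x_2=2$. Step (ii) gives $x_4=(44-40)/(7-6)=4$. Hence $x=(1,2,3,4)'$.
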